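\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Cov}{\operatorname{Cov}}
\begin{document}

\title{Unconditionally secure ciphers with a public hint for an arbitrary family of sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A message is drawn from an unknown member of a family $P$ of distributions. Ryabko showed that it can be encrypted with leakage $\epsilon$ using $\log S_P+2\log(1/\epsilon)+O(1)$ key bits, where $S_P$ is the Shtarkov sum. We describe an entropically secure cipher that first publishes a random hint and then uses a universal code adapted to it. We prove corresponding lower bounds for all ciphers. The family need not be convex or parametric.

For one message, and a key at least two bits shorter than the min-entropy, a max--min formula gives the least possible leakage up to an absolute constant factor. For a long sequence of independent messages, each from its own unknown member of $P$, the least key length per message lies asymptotically between $\Gamma_P(8\epsilon)$ and $\Gamma_P(\epsilon)$. Here $\Gamma_P(\rho)$ is the minimax redundancy given the best hint of maximal correlation at most $\rho$. If the leakage vanishes subexponentially, the key length per message tends to the largest capacity of a connected component of $P$. If only indistinguishability is required and $P$ is finite, $\lceil\log|P|\rceil$ key bits give zero leakage.
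\end{abstract}

\textbf{Keywords:} {\it cryptography, entropic security, key length, universal code, maximal correlation, channel capacity.}

\section{Introduction}

In Shannon's model \cite{sh}, Alice and Bob share a secret key, while Eve reads their correspondence and has unlimited computing power. Perfect secrecy is possible, but it needs a key as long as the entropy of the message. Shorter keys require weaker guarantees, such as those of honey encryption \cite{ho} or entropic security \cite{rw,ds,leg}. An entropically secure cipher changes Eve's chance of guessing any function of the message by at most a small leakage $\epsilon$.

Ryabko combined such ciphers with compression and randomisation. He treated known sources \cite{r1}, Markov sources \cite{r2}, and finally an arbitrary family $P$ of sources \cite{r3}, for which his key has $\log S_P+2\log(1/\epsilon)+O(1)$ bits. The lower bounds of \cite{ds,leg} concern the family of all sources of given min-entropy and the uniform source. They do not say what a general family needs.

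The Shtarkov sum is the same for $P$ and for its convex hull, and no quantity with this property can give the answer. Eve already knows the source, so the ciphertext is allowed to reveal it. Section 2.2 gives a family that needs only $4\log(1/\epsilon)+O(1)$ key bits, although its convex hull needs about half the message length.

In this paper Alice publishes a hint that says little about the message to someone who knows the source, but helps Bob, who does not know it. We show that such ciphers are optimal up to a constant factor in the leakage in two settings. Theorem 3 covers one message from any family, when the key is at least two bits shorter than the min-entropy. Theorem 4 gives a single-letter formula for the key spent per message on a long sequence of independent messages, each from its own member of $P$, with no restriction on $P$. A hint may destroy indistinguishability, the second property proved in \cite{r3}, so we treat that property separately in Theorem 5.

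Once the hint is fixed, the cipher follows Ryabko's scheme and uses the hashing of Dodis and Smith \cite{ds}. The connection between maximal correlation and entropic security is due to Li and El Gamal \cite{leg}, and information measures under a maximal correlation constraint were studied in \cite{aal}. Our lower bounds use Grothendieck's inequality and the change of measure method of \cite{tw}. The passage from single weight functions to a hint in Theorem 3 parallels the passage from local amenability to Property A for graphs \cite{el}.

\section{Definitions and preliminaries}

\subsection{Basic concepts}

Let $X=\{0,1\}^n$ and let $P$ be a nonempty set of distributions on $X$. The message $M$ has a distribution $p\in P$, known to Eve but not to Alice or Bob. The key $K$ is uniform on $\{0,1\}^k$ and independent of $M$. Alice may use private randomness, and Bob must recover every message without error. Logarithms are binary.

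A channel $V$ turns $x\in X$ into a random element $Z$ of a finite set, with probabilities $V(z|x)$. We write $pV$ for the distribution of $Z$, and $p(\cdot|z)$ for that of $M$ given $Z=z$. For Eve, a cipher is a channel $W$ from $M$ to the ciphertext $Y$. Since $Y$ and $K$ determine $M$,
\begin{equation}\label{list}
|\{x: W(y|x)>0\}|\le 2^k\quad\text{for every }y.
\end{equation}

{\bf Definition 1 \cite{ds,r3}.} A channel hides all functions of $M\sim p$ with leakage $\epsilon$ if for every adversary $A$ there is an adversary $\hat A$ with no input such that, for all $f:X\to\{0,1\}^*$,
\begin{equation}\label{sec}
|\Pr\{A(Z)=f(M)\}-\Pr\{\hat A()=f(M)\}|\le\epsilon .
\end{equation}
A cipher is $\epsilon$-entropically secure for $P$ if this holds for each $p\in P$. Thus $\hat A$ may depend on $p$.

{\bf Definition 2 \cite{ds,r3}.} A cipher $W$ is $\epsilon$-indistinguishable for $P$ if some distribution $G$ satisfies $SD(pW,G)\le\epsilon$ for all $p\in P$, where $SD$ is half the $\ell_1$ distance.

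Let $k(P,\epsilon)$ be the least key length of an $\epsilon$-entropically secure cipher, and let $\epsilon_k(P)$ be the infimum of the leakages possible with $k$ key bits. The one-time pad has no leakage, so we only need constructions for $k\le n$.

We shall twice use a consequence of the Hahn--Banach and Riesz theorems.

{\bf Separation principle.} {\it Let $\mathcal F$ be a convex set of continuous functions on a compact metric space. If every Borel probability measure gives some member of $\mathcal F$ a negative integral, then some member of $\mathcal F$ is negative everywhere.}

\subsection{Entropically secure ciphers with a short key}

The min-entropy of $P$ and its Shtarkov sum \cite{sht} are
$$h(P)=-\log\sup_{p\in P}\max_x p(x),\qquad S_P=\sum_x\sup_{p\in P}p(x).$$

{\bf Theorem 1 \cite{ds}.} {\it There is an $\epsilon$-entropically secure cipher with $n-h(P)+2\log(1/\epsilon)+O(1)$ key bits.}

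{\bf Theorem 2 \cite{r3}.} {\it There is an $\epsilon$-entropically secure and $\epsilon$-indistinguishable cipher with $\log S_P+2\log(1/\epsilon)+O(1)$ key bits.}

A simple example shows how much can be saved. Let $n$ be even, and let $P$ consist of the distributions in which one half of the message, the first or the second, is fixed and the other is uniform. Both theorems ask for more than $n/2$ bits. But Alice can encrypt the halves with independent keys, applying Theorem 1 to each as if it were uniform. The ciphertext of the fixed half is independent of everything else, so $4\log(1/\epsilon)+O(1)$ bits suffice.

In contrast, a $\frac12$-indistinguishable cipher needs $n/2-1$ bits. Indeed, each of the $2^{n/2}$ first halves must be compatible with a set of ciphertexts of $G$-probability at least $\frac12$, and (\ref{list}) applies. The same bound holds for $\frac1{16}$-entropic security on the convex hull of $P$. This implies $\frac12$-indistinguishability by Lemma 1(d) below, applied to two sources and their midpoint.

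\subsection{Leakage and correlation}

For $M\sim p$ and a channel $V$ put
$$\beta(p,V)=\max_{|s|\le1}\sum_z|\Cov_p(s,V(z|\cdot))|=\max_{|s|\le1}E\,\big|E[s(M)|Z]-Es(M)\big|,$$
where $s$ ranges over functions $X\to[-1,1]$. The maximal correlation is defined by
$$\rho(p,V)^2=\max\{E\,(E[\phi(M)|Z])^2:\ E_p\phi=0,\ E_p\phi^2\le1\}.$$
For a product of independent pairs $(M_i,Z_i)$, it equals the largest of the maximal correlations of the pairs \cite{wit}.

Grothendieck's inequality, with Krivine's bound on the constant \cite{kri}, says that for a real matrix $(a_{xz})$ and Euclidean vectors $u_x,v_z$ of norm at most one,
$$\sum a_{xz}\langle u_x,v_z\rangle\le1.8\max_{|s_x|,|t_z|\le1}\sum a_{xz}s_xt_z .$$

{\bf Lemma 1.} {\it
(a) $V$ hides all functions with leakage $\beta(p,V)$, and $\beta(p,V)\le\rho(p,V)$.

Suppose now that $V$ hides all functions of $M\sim p$ with leakage $\epsilon$. Then:

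(b) $\beta(p,V)\le4\epsilon$.

(c) $E\,\|E[\Phi(M)|Z]-E\Phi(M)\|\le1.8\,\beta(p,V)\le7.2\,\epsilon$ for every map $\Phi$ into a Euclidean unit ball.

(d) If $V$ also has leakage $\epsilon$ for $p'$, and the overlap $o=\sum_x\min\{p(x),p'(x)\}$ is positive, then $SD(pV,p'V)\le2\epsilon/o$.}

{\it Proof.} (a) We use the random sign argument of \cite{ds,leg}. Let $\hat A$ run $A$ on an independent copy of $Z$. Attach independent uniform signs $\xi_v$ to all words $v$, so that $E\,\xi_u\xi_v$ is the indicator of $u=v$. The difference in (\ref{sec}) equals $E_\xi\Cov(\xi_{f(M)},\xi_{A(Z)})$, and each covariance is at most $\beta$ in absolute value. The Cauchy--Schwarz inequality gives $\beta\le\rho$.

(b) Let $A$ be the indicator of a set $T$ of outputs, and put $a(x)=V(T|x)$ and $c=\Pr\{\hat A=1\}$. If $f$ is the indicator of $\{a>c\}$, the difference in (\ref{sec}) is at least $E_p|a-c|$. Hence $E_p|a-E_pa|\le2\epsilon$. The covariances defining $\beta$ sum to zero, so for a suitable $T$ their absolute values sum to $2\Cov_p(s,a)\le4\epsilon$.

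(c) Apply Grothendieck's inequality to $a_{xz}=p(x)(V(z|x)-pV(z))$, with $u_x=\Phi(x)$ and $v_z$ a unit vector along $E[\Phi|Z=z]-E\Phi$.

(d) Put $\mu=\min\{p,p'\}$. Taking $s=2\mu/p-1$ on the support of $p$ in (b) gives $\|\mu V-o\,pV\|_1\le2\epsilon$. The same holds for $p'$, and the triangle inequality finishes the proof. $\square$

Take $\Phi(x)$ in (c) to be the $x$-th basis vector. For $p\in P$ we have $\|p\|_2\le2^{-h(P)/2}$, so
\begin{equation}\label{post}
E\,\|p(\cdot|Z)\|_2\le7.2\,\epsilon+2^{-h(P)/2}.
\end{equation}

\subsection{Universal coding with a hint}

By the redundancy--capacity theorem of Gallager and Ryabko (see \cite[Section 13.1]{ct}),
$$C(P):=\inf_q\sup_{p\in P}D(p\|q)=\sup I(\theta;M).$$
Here $D$ is relative entropy, $\theta$ is a random member of $P$ with finitely many values, and $M\sim\theta$. Always $C(P)\le\log S_P$.

Join two sources if their supports intersect. The connected components $P_j$ of $P$ are supported on disjoint sets $X_j\subset X$. Put $C^*(P)=\max_jC(P_j)$.

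A {\it hint} is the output $Z$ of a channel $V$. Given $Z=z$, the message is coded according to a distribution $q_z$. The redundancy on the source $p$ is
$$R_p(V,q)=E\log\frac{p(M|Z)}{q_Z(M)}=-H(M|Z)-E\log q_Z(M).$$
For $\rho\ge0$ define
$$\Gamma_P(\rho)=\inf_{V,q}\Big\{\sup_{p\in P}R_p(V,q):\ \rho(p,V)\le\rho\text{ for all }p\in P\Big\}.$$
If $\theta$ has a finitely supported distribution $\lambda$, then
$$I_\lambda(V):=I(\theta;M|Z)=\min_q\sum_p\lambda(p)R_p(V,q).$$
So $I_\lambda(V)$ is concave in $\lambda$, and for finite $P$ the minimax theorem gives
\begin{equation}\label{mm}
\inf_q\max_pR_p(V,q)=\max_\lambda I_\lambda(V).
\end{equation}

{\bf Lemma 2.} {\it (a) $\Gamma_P(\rho)$ is the supremum of $\Gamma_{P'}(\rho)$ over finite $P'\subset P$.

(b) There is a constant $c_P$ such that, for $0\le\rho\le1$,
$$C^*(P)-c_P\rho^2\le\Gamma_P(\rho)\le(1-\rho^2)\,C^*(P).$$}

{\it Proof.} (a) Let $\gamma$ be the supremum; clearly $\gamma\le\Gamma_P(\rho)$. Fix $\eta>0$. By compactness there is a finite set $\mathcal N$ of positive distributions such that every distribution $q$ satisfies $q\le2^\eta q'$ for some $q'\in\mathcal N$. Replace each hint $z$ by a member of $\mathcal N$ that dominates $q_z$ in this way, and code with that member. This does not increase maximal correlation and adds at most $\eta$ to $R_p$.

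Hence, for each finite $P'$, the channels $X\to\mathcal N$ with $\rho(p,V)\le\rho$ and $R_p\le\gamma+2\eta$ for all $p\in P'$ form a nonempty compact set. These sets have the finite intersection property, so one channel serves all of $P$.

(b) For the upper bound, let the hint be $M$ with probability $\rho^2$, and otherwise the index $j$ for which $M\in X_j$.

For the lower bound, suppose that $\rho(p,V)\le\rho$ on $P$. If $p(x)>0$, the centred indicator of $x$ gives $\chi^2(V(\cdot|x)\,\|\,pV)\le\rho^2/p(x)$. The square of the Hellinger distance $d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ is at most $\chi^2(\mu\|\nu)$. Following fixed chains of overlapping sources, we see that the rows $V(\cdot|x)$ with $x\in X_j$, and hence their mixtures, lie within distance $O_P(\rho)$ of each other. If $M$ has a distribution $\mu$ on $X_j$, then $\mu(x)V(\cdot|x)\le\mu V$, and therefore
$$\frac{I(M;Z)}{\log e}\le\sum_x\mu(x)\chi^2(V(\cdot|x)\|\mu V)\le4\sum_{x\in X_j}d_H(V(\cdot|x),\mu V)^2=O_P(\rho^2).$$
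For any finitely supported $\lambda$ on $P_j$ we get
$$\sup_pR_p\ge I_\lambda(V)=I(\theta;M)-I(\theta;Z)\ge I(\theta;M)-O_P(\rho^2).$$
Take the supremum over $\lambda$ and $j$. $\square$

\section{The cipher}

The cipher is determined by a channel $V$, distributions $q_z$ and a key length $k\le n$. All of them are public.

{\bf Constructing the cipher.}

i) Identify the keys with distinct elements of the field $\mathbb F=GF(2^{n+1})$.

ii) For each $z$ choose a map $\psi_z:\mathbb F\to X$ under which every $x$ has more than $2^nq_z(x)$ preimages. This is possible because $\sum_x(\lfloor2^nq_z(x)\rfloor+1)\le|\mathbb F|$. Thus
$$\tilde q_z(x):=|\psi_z^{-1}(x)|/|\mathbb F|>q_z(x)/2.$$

{\bf Use of the cipher.} To send $x$, Alice draws a hint $z$ from $V(\cdot|x)$, a uniform $g\in\psi_z^{-1}(x)$ and a uniform $v\in\mathbb F$. She sends $(z,v,u)$, where $u=g+vK$. Bob computes $x=\psi_z(u-vK)$.

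Write $\|b\|_q=(\sum_xb(x)^2/q(x))^{1/2}$, with $0/0=0$.

{\bf Lemma 3.} {\it Let $p$ be any distribution and $B$ any set of pairs $(x,z)$. Put $b_z(x)=p(x)V(z|x)$ on $B$ and $b_z(x)=0$ elsewhere. Then the cipher hides all functions of $M\sim p$ with leakage
$$\beta(p,V)+\Pr\{(M,Z)\notin B\}+2^{(1-k)/2}\sum_z\|b_z\|_{q_z}.$$}

{\it Proof.} Consider an ideal experiment in which $(v,u)$ is uniform and independent of $(M,Z)$. There Eve has nothing but the hint, so Lemma 1(a) provides an $\hat A$ with error at most $\beta(p,V)$. It remains to compare her success probabilities in the real and ideal experiments.

The pair $(M,Z)$ has the same law in both, so the event $(M,Z)\notin B$ contributes at most its probability to the difference. The real probability of $(x,z,v,u)$ is the ideal one multiplied by
$$\Delta(x)=\frac{|\{\text{keys }\kappa:\psi_z(u-v\kappa)=x\}|}{2^k\,\tilde q_z(x)} .$$
With the random signs of Lemma 1(a) and $s(x)=\xi_{f(x)}$, the contribution of $B$ is therefore at most
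$$E_\xi\sum_zE_{v,u}\Big|\sum_xs(x)b_z(x)(\Delta(x)-1)\Big|$$
in absolute value, where $(v,u)$ is uniform. The elements $u-v\kappa$ are uniform and pairwise independent. So $\sum_xs(x)b_z(x)\Delta(x)$ is an average of $2^k$ pairwise independent variables with mean $\sum_xs(x)b_z(x)$ and second moment $\|b_z\|^2_{\tilde q_z}\le2\|b_z\|_{q_z}^2$. Its standard deviation is at most $2^{(1-k)/2}\|b_z\|_{q_z}$. $\square$

With a constant hint and $q(x)=\sup_pp(x)/S_P$ we have $\|p\|_q^2\le S_P$, and the ideal ciphertext does not depend on $p$. This recovers both parts of Theorem 2 with $\lceil\log S_P+2\log(1/\epsilon)\rceil+1$ key bits; for indistinguishability take $f$ constant. We now choose the hint well.

\subsection{One message}

A {\it test} is a pair $(p,s)$ with $p$ in the closure of $P$ and $s:X\to[-1,1]$. Define
\begin{equation}\label{L}
L_k(P)=\sup_\lambda\ \inf_{w,q}\ \frac{E_\lambda\big[\,|\Cov_p(s,w)|+2^{-k/2}\|pw\|_q\,\big]}{E_\lambda\,[E_pw]} .
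\end{equation}
Here $\lambda$ is a Borel probability measure on tests, $w:X\to[0,\infty)$ is a function with positive denominator, $pw$ is the pointwise product, and $q$ is a distribution that is positive wherever $w$ is.

The Cauchy--Schwarz inequality, and the choice $w=1$ on the supports of the sources, give
$$2^{-k/2}\le L_k(P)\le\sqrt{S_P2^{-k}} .$$
So Theorem 2 corresponds to a constant weight. A general weight reduces the second term in (\ref{L}) by concentrating on part of the family, and pays for this in the first term.

Like $S_P$, the number $L_k(P)$ does not change when the message is replaced by a sufficient statistic. Indeed, if one of $s,w$ depends only on the statistic, the other can be replaced by its conditional mean without changing the covariance. Averaging $w$ and passing to the marginal of $q$ does not increase $\|pw\|_q$, and extending $q$ by the common conditional law preserves it. For memoryless sources, for instance, only functions of the letter frequencies matter.

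{\bf Theorem 3.} {\it For every family $P$ and every $k\le n$,
$$\frac{L_k(P)-2^{-h(P)/2}}{11.2}\le\epsilon_k(P)\le3L_k(P),$$
and every leakage above $3L_k(P)$ is achieved by the cipher described above. In particular, if $k\le h(P)-2$, then
$$L_k(P)/23\le\epsilon_k(P)\le3L_k(P).$$}

{\it Proof.} Let $t>L_k(P)$. The finite sums of the functions
$$(p,s)\mapsto|\Cov_p(s,w)|+2^{-k/2}\|pw\|_q-t\,E_pw$$
form a convex set, since these functions are positively homogeneous in $w$. By the separation principle there are finitely many pairs $(w_z,q_z)$ such that, with $\bar w=\sum_zw_z$, every test satisfies
\begin{equation}\label{sep}
\sum_z|\Cov_p(s,w_z)|+2^{-k/2}\sum_z\|pw_z\|_{q_z}<t\,E_p\bar w .
\end{equation}
Use the cipher with these $q_z$ and with $V(z|x)=w_z(x)/\bar w(x)$. Where $\bar w(x)=0$, define $V$ arbitrarily.

Fix $p\in P$. Multiplying all $w_z$ by one constant changes neither $V$ nor (\ref{sep}), so assume $E_p\bar w=1$. Let $\alpha$ be the maximum over $s$ of the first sum in (\ref{sep}), and let $\delta$ be the second term. Then $\alpha+\delta<t$. The distribution $p'=p\bar w$ satisfies
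$$|E_{p'}s-E_ps|=|\Cov_p(s,\bar w)|\le\alpha\quad\text{for all }|s|\le1,$$
so $SD(p,p')\le\alpha/2$. Moreover $p'(x)V(z|x)=p(x)w_z(x)$, whence
$$\Cov_{p'}(s,V(z|\cdot))=\Cov_p(s,w_z)+(E_ps-E_{p'}s)\,E_pw_z .$$
Thus $\beta(p',V)\le2\alpha$. By Lemma 3, with $B$ the set of all pairs, the leakage for $p'$ is at most $2\alpha+\sqrt2\,\delta$. Replacing $p'$ by $p$ changes each probability in (\ref{sec}) by at most $\alpha/2$. The leakage for $p$ is therefore at most $3\alpha+\sqrt2\,\delta<3t$.

Conversely, let $W$ be any $\epsilon$-entropically secure cipher with $k$ key bits, and fix $\lambda$. For each possible ciphertext $y$ put $w_y=W(y|\cdot)$, and let $q_y$ be uniform on its support. By (\ref{list}),
$$2^{-k/2}\|pw_y\|_{q_y}\le\|pw_y\|_2=pW(y)\,\|p(\cdot|y)\|_2 .$$
Lemma 1(b) and (\ref{post}) extend to the closure of $P$ by continuity. So the numerators in (\ref{L}) for the pairs $(w_y,q_y)$ sum to at most $4\epsilon+7.2\epsilon+2^{-h(P)/2}$. The denominators sum to $1$. Hence one of the ratios is at most $11.2\epsilon+2^{-h(P)/2}$, which proves the lower bound.

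Finally, if $k\le h(P)-2$, then $2^{-h(P)/2}\le2^{-k/2}/2\le L_k(P)/2$. $\square$

The main example of \cite{r3} is a finite set of languages, for which Theorem 2 spends up to $\log|P|$ bits on the unknown statistics. Only languages that can be confused with each other need to be paid for.

{\bf Corollary.} {\it (a) Let $P$ be divided into groups of at most $c$ sources. Suppose that some rule finds the group from the message with error probability at most $\epsilon/2$ under every source. Then
$$k(P,\epsilon)\le\log c+2\log(1/\epsilon)+4 .$$

(b) Let $h(P)\ge2\log(1/\epsilon)$. Suppose that $p_1,\dots,p_c\in P$ form a connected graph when pairs with overlap at least $8c\epsilon$ are joined, and that $p_i(T_i)\ge7/8$ for some disjoint sets $T_i$. Then
$$k(P,\epsilon)\ge\log c+2\log(1/\epsilon)-15 .$$}

{\it Proof.} (a) Let the hint be the group found by the rule, and let $q_z$ be the average of the sources in group $z$. Except with probability $\epsilon/2$, the ciphertext agrees with that of the cipher whose constant hint is the true group. For that cipher $\|p\|_q^2\le c$, so by Lemma 3 its leakage is at most $\epsilon/2$ once $2^k\ge8c/\epsilon^2$.

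(b) By (\ref{post}) and Markov's inequality, with probability at least $1/2$ under $p_iW$ we have both $\|p_i(\cdot|Y)\|_2\le36\epsilon$ and $p_i(T_i|Y)\ge1/2$. In that case at least $(72\epsilon)^{-2}$ messages of $T_i$ are compatible with $Y$, by the Cauchy--Schwarz inequality. Lemma 1(d) gives $SD(p_iW,p_1W)\le1/4$, so this happens with probability at least $1/4$ under $p_1W$. Summing over $i$ and using (\ref{list}), we get $2^k\ge\frac c4(72\epsilon)^{-2}$. $\square$

\subsection{Many messages}

Now Alice encrypts $r$ independent messages together, each from its own unknown source. The family is
$$P^r=\{p_1\times\dots\times p_r:\ p_i\in P\},$$
and all functions of the whole sequence must be hidden. Since $S_{P^r}=S_P^r$, Theorem 2 spends $\log S_P$ key bits per message.

{\bf Theorem 4.} {\it For every family $P$ and every $0<\epsilon<1$,
$$\Gamma_P(8\epsilon)\le\liminf_{r\to\infty}\frac{k(P^r,\epsilon)}r\le\limsup_{r\to\infty}\frac{k(P^r,\epsilon)}r\le\Gamma_P(\epsilon).$$
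If $\epsilon_r\to0$ and $\log(1/\epsilon_r)=o(r)$, then $k(P^r,\epsilon_r)/r\to C^*(P)$.}

By Lemma 2(b), for fixed $P$ with $C^*(P)>0$ both limits are $C^*(P)-\Theta(\epsilon^2)$ as $\epsilon\to0$.

{\it Proof. Upper bound.} Let $R>\Gamma_P(\epsilon)$. There are a channel $V$ and positive distributions $q_z$ with
$$\rho_0:=\sup_p\rho(p,V)<\epsilon,\qquad \sup_pR_p(V,q)\le R.$$
To obtain them, start from a nearly optimal pair, replace the hint by a blank with a small probability, and mix each $q_z$ slightly with the uniform distribution. Use the uniform distribution for the blank.

Apply $V$ to each message independently and code with the product of the $q_{z_i}$. The joint hint has maximal correlation at most $\rho_0$ for every member of $P^r$. Fix such a member and $\eta>0$, and let $B$ be the event
$$\sum_{i=1}^r\log\frac{p_i(M_i|Z_i)}{q_{Z_i}(M_i)}\le r(R+\eta).$$
The summands are independent and have means at most $R$. They are bounded above and have bounded second moments, uniformly in the $p_i$. By the one-sided Bernstein inequality, $B$ fails with probability $2^{-\Omega(r)}$, uniformly over $P^r$.

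The definition of $B$ gives $\|b_z\|_{q_z}\le\Pr\{Z=z\}\,2^{r(R+\eta)/2}$ in Lemma 3. So $\lceil r(R+2\eta)\rceil$ key bits give leakage $\rho_0+2^{-\Omega(r)}$, which is below $\epsilon$ for large $r$.

{\it Lower bound.} By Lemma 2(a) we may assume that $P$ is finite. Let $R$ be the lower limit, and take $\epsilon$-entropically secure ciphers with key lengths $k_r$ such that $k_r/r\to R$ along a subsequence. We first extract from them a hint that satisfies one averaged constraint.

{\it Claim.} Let $\theta$ have a positive distribution $\lambda$ on $P$, and let $M\sim\theta$. Let $\phi_p:X\to\mathbb R^d$ satisfy $E_p\phi_p=0$ for all $p$, and $E\|\phi_\theta(M)\|^2\le1$. Then some channel $V$ satisfies
\begin{equation}\label{claim}
I_\lambda(V)\le R,\qquad E\,\big\|E[\phi_\theta(M)\,|\,\theta,Z]\big\|^2\le(7.5\epsilon)^2 .
\end{equation}

To prove this, let $(\theta_i,M_i)$ be independent copies of $(\theta,M)$, and let $Y$ be the ciphertext of $M^r=(M_1,\dots,M_r)$. Put
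$$\Phi=r^{-1/2}\big(\phi_{\theta_1}(M_1),\dots,\phi_{\theta_r}(M_r)\big).$$
By the law of large numbers, the expected distance from $\Phi$ to the unit ball tends to zero. Also $E[\Phi|\theta^r]=0$. Apply Lemma 1(c), for each value of $\theta^r$, to the projection of $\Phi$ onto the ball. This gives
$$E\,\big\|E[\Phi\,|\,\theta^r,Y]\big\|\le7.2\epsilon+o(1).$$
So for large $r$ the event $\mathcal E=\{\|E[\Phi|\theta^r,Y]\|\le7.5\epsilon\}$ has probability at least $1/32$.

From now on, condition on $\mathcal E$. The new joint law has relative entropy at most $5$ with respect to the old one. Since $\mathcal E$ is determined by $(\theta^r,Y)$, the law of $M^r$ given $(\theta^r,Y)$ is unchanged. Let $J$ be an independent uniform index in $\{1,\dots,r\}$, and put $Z=(J,Y,\theta_1,\dots,\theta_{J-1})$. The triple $(\theta_J,M_J,Z)$ has four properties.

i) The law of $(\theta_J,M_J)$ has relative entropy at most $5/r$ with respect to that of $(\theta,M)$. This follows from convexity, and from superadditivity of relative entropy with respect to a product law.

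ii) $I(\theta_J;Z|M_J)\le5/r$. Indeed, under the old law $\theta_i$ has the posterior distribution $\lambda(\cdot|M_i)$ given $(M^r,Y,\theta^{i-1})$. The chain rule gives
$$\sum_iE\,D\big(\mathrm{Law}(\theta_i|M^r,Y,\theta^{i-1})\,\big\|\,\lambda(\cdot|M_i)\big)\le5 .$$
By convexity this remains true with $M_i$ in place of $M^r$, and the resulting sum is at least $r\,I(\theta_J;Z|M_J)$.

iii) $I(\theta_J;M_J|Z)\le k_r/r$, because by (\ref{list})
$$\sum_iI(\theta_i;M_i|Y,\theta^{i-1})\le I(\theta^r;M^r|Y)\le H(M^r|Y)\le k_r .$$

iv) By Jensen's inequality and the definition of $\mathcal E$,
$$E\,\big\|E[\phi_{\theta_J}(M_J)\,|\,\theta_J,Z]\big\|^2\le E\,\big\|E[\Phi\,|\,\theta^r,Y]\big\|^2\le(7.5\epsilon)^2 .$$

Consider the law of $(\theta_J,M_J)$, the entropy $H(\theta_J|M_J,Z)$, and the quantities bounded in iii) and iv). Each is an average over $z$ of a continuous function of the law of $(\theta_J,M_J)$ given $Z=z$. By Carath\'eodory's theorem we can preserve all of them, and hence i)--iv), with a variable $Z$ that takes at most $|P||X|+4$ values.

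Pass to a convergent subsequence of the joint laws. In the limit, the first two variables have the law of $(\theta,M)$ by i), and $I(\theta;Z|M)=0$ by ii). So $Z$ is obtained from $M$ through a channel $V$, and iii) and iv) give (\ref{claim}). The claim is proved.

Next we find one hint that satisfies all the constraints. Let $\mathcal T_1$ be the set of distributions $\lambda$ on $P$. Let $\mathcal T_2$ be the set of pairs $(p,\phi)$, where $p\in P$ and the real function $\phi$ vanishes outside the support of $p$ and satisfies $E_p\phi=0$, $E_p\phi^2\le1$. Fix $\eta>0$. Each channel $V$ defines a continuous function on the compact disjoint union of $\mathcal T_1$ and $\mathcal T_2$:
$$F_V(\lambda)=I_\lambda(V)-R-\eta,\qquad F_V(p,\phi)=E_p\big(E_p[\phi(M)|Z]\big)^2-(8\epsilon)^2 .$$
These functions form a convex set, since one can choose between two channels at random and include the choice in the hint.

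Any probability measure on the union is a mixture of probability measures $\mu_1$ on $\mathcal T_1$ and $\mu_2$ on $\mathcal T_2$. Let $\bar\lambda$ be the mean of $\mu_1$. Let $\lambda$ be the mixture of $\bar\lambda$ and the uniform distribution with weights $1-t$ and $t$, where $t>0$ is so small that $R/(1-t)<R+\eta$. For each $p$ choose vectors $\phi_p(x)$ with
$$\lambda(p)\langle\phi_p(x),\phi_p(x')\rangle=\int\mathbf 1\{p'=p\}\,\phi(x)\phi(x')\,d\mu_2(p',\phi).$$
They exist because the right side is a positive semidefinite matrix, and they satisfy the hypotheses of the claim. Let $V$ be the channel that it provides. Concavity and nonnegativity of $I_\lambda(V)$ give
$$\int I_{\lambda'}(V)\,d\mu_1(\lambda')\le I_{\bar\lambda}(V)\le\frac{I_\lambda(V)}{1-t}<R+\eta .$$
By the choice of $\phi_p$, we also have $\int F_V\,d\mu_2\le(7.5\epsilon)^2-(8\epsilon)^2<0$.

The separation principle now gives a channel $V$ with $F_V<0$ everywhere. For this channel $\rho(p,V)\le8\epsilon$ for all $p$, and $\max_\lambda I_\lambda(V)<R+\eta$. By (\ref{mm}), $\Gamma_P(8\epsilon)\le R+\eta$. Let $\eta\to0$.

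{\it Vanishing leakage.} By Lemma 2(b), $\Gamma_P(0)=C^*(P)$. The construction above with $\rho_0=0$ has leakage $2^{-\Omega(r)}\le\epsilon_r$ for large $r$, at any rate above $C^*(P)$. Conversely, the lower limit is at least $\Gamma_P(8\epsilon)$ for every $\epsilon>0$, and this tends to $C^*(P)$ as $\epsilon\to0$. $\square$

{\it Example 1.} Each bit of a long text independently equals $1$ with probability $0.45$ or $0.55$, in an unknown pattern. Theorem 2 spends $\log1.1\approx0.1375$ key bits per letter. With subexponentially vanishing leakage, the optimum is the capacity of the binary symmetric channel with error probability $0.45$, about $0.0072$ bits.

{\it Example 2.} Each message is either uniform or already known to Eve. So $P$ consists of the uniform distribution $U$ and all point masses, and $\log S_P=C^*(P)=n$. For $0<\rho\le1$ let the hint be a uniformly random set of $m=\min\{2^n,\lceil\rho^{-2}\rceil\}$ words containing the message. Its maximal correlation is at most $\rho$, so $\Gamma_P(\rho)\le\log m$.

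Conversely, averaging $R_p$ over the point masses gives at least $H(M|Z)$ with $M\sim U$. As in \cite{leg},
$$H(M|Z)\ge-\log E\|U(\cdot|Z)\|_2^2\ge-\log(\rho^2+2^{-n}).$$
By Theorem 4 the optimal key length per message is $\min\{n,2\log(1/\epsilon)\}+O(1)$, whereas Theorem 2 spends $n$.

\subsection{Indistinguishability}

If only indistinguishability is required, the dependence on $\epsilon$ can be removed for families of small linear dimension. The polytope below comes from the work of Rassouli and G\"und\"uz on perfect privacy \cite{rg}.

{\bf Theorem 5.} {\it If the linear span of $P$ has dimension $d$, there is a $0$-indistinguishable cipher with $\lceil\log d\rceil$ key bits. In particular, $\lceil\log|P|\rceil$ bits suffice for finite $P$. This is optimal when the supports of the sources are disjoint.}

{\it Proof.} Let $X'$ be the union of the supports. The functions $w\ge0$ on $X'$ with $E_pw=1$ for all $p\in P$ form a bounded polytope. It is cut out by $d$ independent equations, so each vertex has at most $d$ nonzero values. Write the constant function $1$ as a convex combination $\sum_za_zw_z$ of vertices.

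Given $x\in X'$, Alice publishes $z$ with probability $a_zw_z(x)$. She then sends the position of $x$ in the support of $w_z$, encrypted with the one-time pad. Under every source, $z$ has probability $a_z$ and the second part is uniform and independent of $z$. Messages outside $X'$ never occur and may be sent openly.

Conversely, in a $0$-indistinguishable cipher a ciphertext of positive $G$-probability is compatible with a message from the support of every source. If the supports are disjoint, (\ref{list}) gives $2^k\ge|P|$. $\square$

\section{Conclusion}

The key needed for entropic security is governed by the redundancy that remains after a public hint. This can be far smaller than $\log S_P$. Ciphers with a hint are optimal up to a constant factor in the leakage for one message when $k\le h(P)-2$, and in key rate for long sequences of independent messages with varying sources from any family. In the second setting, with subexponentially vanishing leakage, the rate is exactly $C^*(P)$.

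We do not claim that the constants $3$, $23$ and $8$ are the best possible. The quantities $L_k$ and $\Gamma_P$ are defined by optimisation problems, and we give no efficient algorithm for finding the best hint for a general family.

\end{document}
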